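# The Exact Stability Limit of the Projection Update in Parametric Least Square Optimization, with Application to Learning Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-line parametric least square optimization stores the optimal input, as a function of a task parameter, in a basis function network. Each optimization step is written into the network weights by a projection. Gorinevsky showed that this update converges under persistent excitation for a particular Levenberg–Marquardt step. We determine which other steps it tolerates. Suppose that the optimum is represented exactly and that, for a fixed parameter $p$, a step multiplies the input error by a stable $n\times n$ matrix $A(p)$, continuous in $p$. Let $p$ range over a box of dimension at least two. Let the network be Gaussian or (inverse) multiquadric, with at least $n+3$ centers, not all on a sphere or a hyperplane. We prove that some persistently exciting sequence makes the weights diverge exponentially if and only if $\inf_S\max_p\|SA(p)S^{-1}\|>1$. The sequence can be periodic and arbitrarily slow. For sufficiently fine multilinear spline networks, the same condition gives divergence under excitation of the best possible order, although independent uniform parameters give mean square convergence.**

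**Two sharp limits follow for affine plants. With Marquardt's diagonal scaling, $3+2\sqrt2$ is the largest bound on the condition number that guarantees convergence for all input dimensions and damping parameters. With a fixed inexact gradient model, the tolerable relative error in the row-sum norm falls from one, for a single task, to $1/\sqrt n$.**

***Index Terms*—Common quadratic Lyapunov function, holonomy, learning control, Levenberg–Marquardt optimization, persistent excitation, radial basis function network.**

## I. Introduction

A learning controller often has to improve a whole family of tasks while executing them in an order that it does not choose. Gorinevsky [8] formulated this as a parametric least square problem. A plant

$$Y=f(U,p),\qquad U\in\mathbb R^n,\qquad p\in\mathcal P\subset\mathbb R^d$$

is run for an externally given sequence of parameters $p^{(k)}$. The goal is to find the input $U_*(p)$ that minimizes $\|Y\|^2+\rho\|U\|^2$. The algorithm of [8] represents the input as $K\Phi(p)$, where $\Phi(p)$ is a vector of $N$ shape functions. At each run it computes a Levenberg–Marquardt step for the current parameter and makes the smallest change of the weights $K$ that realizes this step.

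The same construction turns any iteration for a single task into an iteration for the family. Its convergence proof [8, Lemma 1], however, uses a special property of the chosen step: it contracts the Euclidean norm of the input error for every $p$. Many common steps lack this property, including the step with the diagonal scaling recommended by Marquardt [12]. This raises the following problem.

*Parametric Extension Problem:* An iteration converges for every fixed parameter, with error matrix $A(p)$. Under what condition on $A(\cdot)$ is its parametric extension stable for all persistently exciting parameter sequences?

One might expect no further condition to be needed if the parameter moves slowly, or if the network is local and fine. We show that both expectations are wrong. For $d\ge2$ and the networks specified in Sections IV and V, exponential divergence is possible exactly when

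$$r(A)=\inf_{\det S\ne0}\ \max_{p\in\mathcal P}\|SA(p)S^{-1}\| \tag{1}$$

exceeds one. Apart from the boundary case $r(A)=1$, the contraction hypothesis in [8] can therefore be weakened only by one change of input coordinates, common to all tasks.

The number (1) is known as the ellipsoid norm approximation of the joint spectral radius [3], [5]. For switched systems, the condition $r(A)<1$ is conservative [3], and slowly varying stable systems need no common norm at all [6]. The closest exact results known to us allow much more freedom than our problem does. Shamma [16] and Poolla and Tikku [14] proved that scaled small gain tests are necessary against arbitrary, respectively arbitrarily slow, time-varying operator perturbations. Shalit and Shamovich [15] identified (1), for finite families of complex matrices, with a spectral radius in a universal operator algebra. Our Lemma 2 is a separation argument of the kind used in robust control. Here, however, the network is fixed and finite, and a single vector $p$ determines both the gain and the regressor.

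Particular examples in which function approximation destroys a convergent iteration are well known in reinforcement learning [4], [17]. Our result is a criterion that covers every continuous, pointwise stable gain. Its proof uses the fact that a slowly changing sequence of projections acts as an isometry. This fact, and the use of closed loops to generate rotations, come from quantum measurement and computation [2], [18]; see also [11] for its use with products of projections. We show that the parameter loops of the usual networks generate all rotations, and we use them to accumulate the gains of different tasks. We know of no earlier necessary condition of this kind for the parametric update.

The paper is organized as follows. Section II derives the error dynamics and recalls the sufficient condition. Section III describes the effect of slow parameter motion. Section IV states and proves the main theorem. Section V treats radial basis function (RBF) and spline networks. Section VI gives the applications to learning control.

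## II. Error Dynamics of the Parametric Update

Throughout, $\mathcal P$ is a closed box with nonempty interior, $d\ge2$, and $n\ge2$. (For $n=1$, pointwise stability already gives $r(A)<1$.) We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

### A. Weight Update

Let $\Phi=[h_1\ \cdots\ h_N]^T$ be continuous and nowhere zero, and put

$$\varphi(p)=\Phi(p)/\|\Phi(p)\|,\qquad F(p)=I-\varphi(p)\varphi(p)^T.$$

We consider the most favorable situation: there is no noise, and $U_*(p)=K_*\Phi(p)$ exactly. Let the step for a single task be

$$s=-(I-A(p))(U-U_*(p)).$$

For example, let $f=G(p)U+Z(p)$ and $D=\rho I+G^TG$. The step $s=-H^{-1}(G^TY+\rho U)$ then has $A=I-H^{-1}D$. The choice in [8] is $H=D+\mu I$.

The projection update adds $s\Phi^T/\|\Phi\|^2$ to the weights. From now on, $K$ denotes the weight *error*, an $n\times N$ matrix. It satisfies

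$$K^{(k+1)}=\Psi_{p^{(k)}}K^{(k)},\qquad \Psi_pK=KF(p)+A(p)K(I-F(p)). \tag{2}$$

This is the homogeneous part of [8, (70)]. If $K^+=\Psi_pK$, $x=K\varphi(p)$, and $y=A(p)x$, then

$$K^+=K+(y-x)\varphi(p)^T,\qquad K^+K^{+T}=KK^T+yy^T-xx^T. \tag{3}$$

A sequence is *persistently exciting* (PE) if, for some $l$, some $\delta>0$, and all $k$,

$$\sum_{j=k}^{k+l-1}\varphi(p^{(j)})\varphi(p^{(j)})^T\succeq\delta I. \tag{4}$$

### B. Convergence with a Common Metric

The following is essentially [8, Lemma 1], with the standard argument for projection algorithms [7].

*Proposition 1:* If $r(A)<1$, then $K^{(k)}\to0$ exponentially for every PE sequence. If $r(A)\le1$, then $\limsup_k\|K^{(k)}\|_F^{1/k}\le1$ for every sequence.

*Proof:* Replacing $K$ by $SK$ replaces $A$ by $SAS^{-1}$. We may thus assume $\|A(p)\|\le q$ for any chosen $q>r(A)$. The trace of (3) gives $\|K^+\|_F\le\max(1,q)\|K\|_F$, which proves the second statement.

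Let $q<1$, and let $E$ be the sum of $\|K^{(j)}\varphi(p^{(j)})\|^2$ over the window in (4). By (3), $\|K^{(j)}-K^{(k)}\|_F\le2\sqrt{lE}$ in this window. Hence (4) gives $\sqrt\delta\,\|K^{(k)}\|_F\le(1+2l)\sqrt E$. The squared norm decreases over the window by at least $(1-q^2)E$, which is a fixed fraction of $\|K^{(k)}\|_F^2$. □

## III. Slow Motion of the Parameter

Suppose that the network is correct at the current parameter, and the parameter moves a little. The input error that appears is of first order in the displacement. By (3), the change of $KK^T$ is of second order. A sufficiently slow motion therefore turns the weight error almost without reducing it. This section makes that observation precise.

### A. Transport of the Weight Error

Let $V_p=\varphi(p)^\perp\subset\mathbb R^N$, and let $\Phi$ be smooth. Along a piecewise smooth path $p(t)$, $0\le t\le1$, consider

$$\dot w=-(\dot\varphi^Tw)\varphi,\qquad w(0)\in V_{p(0)}. \tag{5}$$

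Solutions stay in $V_{p(t)}$ and keep their length. The isometry $T:w(0)\mapsto w(1)$ is called the *transport* along the path.

On each smooth piece, Taylor's formula gives $F(p(t+\tau))w(t)=w(t+\tau)+O(\tau^2)$. Since $\|F\|\le1$, the total error is at most the sum of these errors. For partitions $0=t_0<\cdots<t_m=1$ that contain the corners and whose mesh tends to zero, we obtain

$$F(p(t_m))\cdots F(p(t_0))\to TF(p(0)). \tag{6}$$

If $A(p)$ has spectral radius less than one, then also

$$\Psi_p^jK=KF(p)+A(p)^jK(I-F(p))\to KF(p)\qquad(j\to\infty). \tag{7}$$

Thus, by sampling a path finely and repeating each sample, we can make (2) approximate the linear map that applies $TF(p(0))$ to every row of $K$. This limit does not depend on $A$.

### B. Rotations Generated by Closed Paths

We call a network *nondegenerate* if its shape functions are real analytic on $\mathbb R^d$, are linearly independent, have no common zero, and satisfy one of the following at some point:

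- a) The differential of $\varphi$ has rank at least three.
- b) We have $d=2$, the differential has rank two, and the surface parametrized by $\varphi$ has a nonzero mean curvature vector in the unit sphere.

Each condition says that an analytic function is nonzero, so it then holds on a dense open set. Also, the vectors $\varphi(p)$ span $\mathbb R^N$ when $p$ ranges over any nonempty open set. Section V verifies nondegeneracy for RBF networks.

*Lemma 1—Rotations:* For a nondegenerate network and any $p\in\mathcal P$, every element of $SO(V_p)$ is the transport along a closed path in $\mathcal P$. The same holds for the four bilinear shape functions on a square.

The proof is given in the Appendix.

## IV. Divergence of the Parametric Algorithm

### A. Main Result

We make two assumptions.

- A1) The matrix $A(p)$ is continuous on $\mathcal P$ and has spectral radius less than one for each $p$.
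- A2) The network is nondegenerate, and $N\ge n+3$.

*Theorem 1—Exact Stability Limit:* Under A1) and A2), system (2) has an exponentially growing solution for some PE sequence if and only if $r(A)>1$.

More precisely, let $r(A)>1$, let $\nu>0$, and let $\pi$ be any probability measure on $\mathcal P$. Then there is a periodic PE sequence, of some period $l$, such that

$$\|p^{(k+1)}-p^{(k)}\|\le\nu\quad\text{for all }k,\qquad \left\|\frac1l\sum_{k=1}^{l}\varphi(p^{(k)})\varphi(p^{(k)})^T-\int\varphi\varphi^T\,d\pi\right\|\le\nu, \tag{8}$$

and $\|K^{(k)}\|_F$ grows exponentially for every initial error outside a proper linear subspace.

*Remark 1:* The sequence is fixed in advance and does not react to the weights. By (8), no limit on its speed and no choice of its average excitation, up to a small tolerance, prevents divergence.

*Remark 2:* Some lower bound on $N$ is necessary. For $N=1$, (2) is the switched system $x^+=A(p)x$. Section VI-B gives a family that is stable under arbitrary switching and has $r(A)>1$.

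### B. Proof of Theorem 1

The "only if" part is Proposition 1. For the converse, we first find finitely many updates whose combined effect in (3) is positive.

*Lemma 2—A Positive Combination of Updates:* If $r(A)>1$, there are a nonzero subspace $W$ invariant under all $A(p)$, points $q_1,\dots,q_J\in\mathcal P$, and vectors $x_i\in W$ such that

$$X=\sum_{i=1}^J(y_iy_i^T-x_ix_i^T),\qquad y_i=A(q_i)x_i, \tag{9}$$

is positive definite on $W$.

*Proof:* Take an invariant subspace $W$ of least dimension with $r(A|_W)>1$, and work in $W$. The finite sums (9) form a convex cone. Suppose that it misses the open cone of positive definite matrices. Separating the two cones gives a symmetric $P\ne0$ with

$$P\succeq0,\qquad A(p)^TPA(p)\preceq P\quad\text{for all }p.$$

If $P$ is nonsingular, then $r(A|_W)\le1$, a contradiction.

Otherwise, $W_0=\ker P$ is a smaller invariant subspace, so $r(A|_{W_0})\le1$. The maps induced on $W/W_0$ have norm at most one in the metric given by $P$. For any $\varepsilon>0$, there is therefore a basis in which all $A(p)$ are block triangular, with diagonal blocks of norm at most $1+\varepsilon$. Rescaling the basis of $W_0$ makes the off-diagonal blocks uniformly smaller than $\varepsilon$. Again $r(A|_W)\le1$, a contradiction. □

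Matrices with columns in $W$ are preserved by (2), and it suffices to find an unstable period map on them. We may thus assume $W=\mathbb R^n$. For a small $t>0$, put

$$X_i=X+t^2\sum_{j=1}^{i}(y_jy_j^T-x_jx_j^T),\qquad X_0=X,\qquad X_J=(1+t^2)X. \tag{10}$$

We will steer $KK^T$ through these matrices.

Call a pair $(K,p)$ *silent* if $K\varphi(p)=0$. For silent pairs, write $(K,p)\Rightarrow(K',p')$ if $K'=LK$ for a linear map $L$ that is a limit of products $\Psi_{p_m}\cdots\Psi_{p_0}$, where $p_0=p$, $p_m=p'$, and consecutive points are at distance at most $\nu$. This relation is transitive.

*Step 1: Rearranging the error.* For silent pairs,

$$KK^T=K'K'^T\quad\text{implies}\quad(K,p)\Rightarrow(K',p'). \tag{11}$$

Indeed, transport the rows of $K$ along any path from $p$ to $p'$. The resulting rows have the same Gram matrix as those of $K'$, so an orthogonal map of $V_{p'}$ matches the two sets of rows. Since $n<N-1$, this map can be chosen with determinant one. Lemma 1 realizes it by a closed path, and (6) and (7) give (11).

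*Step 2: Applying one update.* Fix $i$, and write $\varphi_i=\varphi(q_i)$. Choose $p^-,p^+\in\mathcal P$ within distance $\nu$ of $q_i$ so that $\varphi(p^-),\varphi_i,\varphi(p^+)$ are independent. Let $\Sigma$ be their span. Define an $n\times N$ matrix $B_i$, with rows in $\Sigma$, by

$$B_i\varphi(p^-)=0,\qquad B_i\varphi_i=x_i,\qquad B_i\varphi(p^+)=\bigl(\varphi_i^T\varphi(p^+)\bigr)(x_i-y_i).$$

Since $N\ge n+3$, there is an $n\times N$ matrix $O_i$ whose rows are orthonormal and orthogonal to $\Sigma$. Fix $t$ so small that $X_{i-1}\succeq t^2B_iB_i^T$ for all $i$. Put

$$K^-=tB_i+(X_{i-1}-t^2B_iB_i^T)^{1/2}O_i.$$

The pair $(K^-,p^-)$ is silent, and its Gram matrix is $X_{i-1}$. By (3),

$$K^+=\Psi_{q_i}K^-=K^-+t(y_i-x_i)\varphi_i^T$$

has Gram matrix $X_i$. The third condition on $B_i$ gives $K^+\varphi(p^+)=0$. The three runs $p^-,q_i,p^+$ therefore show that $(K^-,p^-)\Rightarrow(K^+,p^+)$.

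By alternating Steps 1 and 2, we can pass from any silent pair with Gram matrix $X$ to any silent pair with Gram matrix $(1+t^2)X$.

*Step 3: Closing the cycle.* Choose points $z_1,\dots,z_m\in\mathcal P$ and positive rational weights $w_i$ with sum one, so that the vectors $\varphi(z_i)$ span $\mathbb R^N$ and

$$\left\|\sum_iw_i\varphi(z_i)\varphi(z_i)^T-\int\varphi\varphi^T\,d\pi\right\|<\nu.$$

Choose silent pairs $(K_0,p_0),(K_1,z_1),\dots,(K_m,z_m)$, all with Gram matrix $X$. We have shown that

$$(K_0,p_0)\Rightarrow(K_1,z_1)\Rightarrow\cdots\Rightarrow(K_m,z_m)\Rightarrow(\sqrt{1+t^2}\,K_0,p_0).$$

Let $L_0,\dots,L_m$ be the corresponding maps, and let $\Pi_iK=KF(z_i)$. The map $L_m\Pi_m\cdots L_1\Pi_1L_0$ has the eigenvalue $\sqrt{1+t^2}$.

The spectral radius is continuous. It stays above one when each $L_i$ is replaced by a sufficiently close finite product. By (7), it still does when each $\Pi_i$ is then replaced by $\Psi_{z_i}^{w_iR}$, where $R$ is a sufficiently large common multiple of the denominators of the weights.

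Repeat the resulting finite sequence periodically. It is PE because it visits all $z_i$, and it satisfies (8) for large $R$. Its period map has spectral radius greater than one. Every initial error outside the sum of the generalized eigenspaces with eigenvalues of modulus at most one grows exponentially. □

## V. Radial Basis Function and Spline Networks

### A. Radial Basis Functions

The networks considered in [8] have $h_j(p)=h(p-Q_j)$, where $h$ is one of

$$\exp(-\|p\|^2/\sigma^2),\qquad(1+\|p\|^2/\sigma^2)^{1/2},\qquad(1+\|p\|^2/\sigma^2)^{-1/2}.$$

*Proposition 2:* For any width $\sigma>0$, such a network is nondegenerate if its centers are distinct, number at least five, and do not all lie on one sphere or hyperplane.

*Proof:* Take $\sigma=1$ by scaling. The functions are positive and analytic. They are independent because the matrix $[h(Q_i-Q_j)]$ is nonsingular for distinct centers [13].

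A relation $\alpha\Phi+\sum_i\beta_i\partial_i\Phi=0$ at a point $p$ says that, for all $j$,

$$\alpha-2\beta^T(p-Q_j)=0\qquad\text{or}\qquad\alpha(1+\|p-Q_j\|^2)\pm\beta^T(p-Q_j)=0$$

in the Gaussian and multiquadric cases, respectively. The assumption on the centers forces $\alpha=0$ and $\beta=0$. Thus the differential of $\varphi$ has rank $d$ everywhere. This settles the case $d\ge3$.

Let $d=2$, and suppose that the mean curvature vanishes everywhere. For a surface in the unit sphere, this means

$$\Delta_g\varphi=-2\varphi, \tag{12}$$

where $\Delta_g$ is the Laplace–Beltrami operator of the metric $g_{ik}=\partial_i\varphi^T\partial_k\varphi$.

For either multiquadric, $\varphi(p)\to e=N^{-1/2}[1\ \cdots\ 1]^T$ as $\|p\|\to\infty$. The function $e^T\varphi$ is positive, nonconstant, and at most one, and it tends to one at infinity. It therefore attains a positive minimum. At that point $\Delta_g(e^T\varphi)\ge0$, contrary to (12).

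For the Gaussian, $\varphi_j=\exp(2p^TQ_j-\|Q_j\|^2-\psi(p))$, where $\psi$ does not depend on $j$. Differentiation gives

$$g=4\sum_j\varphi_j^2(Q_j-\bar Q)(Q_j-\bar Q)^T,\qquad\bar Q=\sum_j\varphi_j^2Q_j.$$

It also shows that $\Delta_g\varphi_j/\varphi_j$ equals $4Q_j^Tg^{-1}Q_j$ plus an affine function of $Q_j$. By (12), for each $p$ all centers lie on an ellipse with quadratic part $g(p)^{-1}$. Distinct ellipses share at most four points, so all $g(p)$ are multiples of one positive definite matrix.

Now let $p$ tend to infinity along the outer normal to an edge of the convex hull of the centers. The weights $\varphi_j^2$ have positive limits for the centers on that edge and tend to zero for the others. Hence $g(p)$ tends to a matrix of rank one, a contradiction. □

In particular, A2) holds for the flexible arm network in [8], which has $n=12$, $d=3$, and $N=45$.

### B. Divergence under Excitation of Optimal Order

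Theorem 1 does not bound the period. For spline networks, we can show that divergence occurs on the same time scale as ordinary learning.

Let $\mathcal P=[0,1]^d$, and let the $h_j$ be the multilinear B-splines on the grid of step $1/M$, so that $N=(M+1)^d$. Column $K_Q$ of $K$ is then the input error at the node $Q$. By rank and trace, (4) always requires $l\ge N$ and $\delta\le l/N$. Thus $l=O(N)$ with $\delta=1$ is the best possible order of excitation.

*Theorem 2:* Assume A1). There are constants $c,C,M_0>0$, depending only on $A(\cdot)$ and $d$, such that the following hold for all $M\ge M_0$.

1. For independent uniformly distributed parameters, $\mathbb E\|K^{(k)}\|_F^2\le Ce^{-ck/N}\|K^{(0)}\|_F^2$.
2. If $r(A)>1$, there is a sequence of period $l\le CN$ that satisfies (4) with $\delta=1$ and whose period map has spectral radius at least $1+c$.

*Proof:* Constants below do not depend on $M$. Let $P(p)$ solve $P-A^TPA=I$. It is continuous, and $I\preceq P(p)\preceq CI$. By uniform continuity, there is $\lambda<1$ such that, for large $M$, $A(p')$ is a $\lambda$-contraction in the metric $P(p)$ whenever $p$ and $p'$ lie in one cell. In particular, $\|A(p)^j\|\le C\lambda^j$.

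To prove 1), put $\mathcal V(K)=\sum_QK_Q^TP(Q)K_Q$. A run at $p$ changes only the submatrix $K_I$ belonging to the vertices of a cell containing $p$. If $P(Q)$ is replaced by $P(p)$ at these vertices, (3) shows that $\mathcal V$ changes by $-\|K\varphi(p)\|^2$. The replacement causes an error $o(1)\|K_I\|_F^2$, uniformly as $M\to\infty$.

The mean of $\|K\varphi(p)\|^2$ over the cell is at least $c\|K_I\|_F^2$, by scaling and the independence of its $2^d$ shape functions. Each cell has probability at least $1/N$. Hence the conditional mean of $\mathcal V$ contracts by a factor $1-c/N$ at each step, which proves 1).

To prove 2), we use three operations on columns. All errors are measured in the operator norm induced by $\|\cdot\|_F$.

*Multiplication.* A run at a node $Q$ multiplies $K_Q$ by $A(Q)$ and changes nothing else. In particular, $j$ runs erase this column with error $C\lambda^j$.

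*Motion.* Let $Q,Q'$ be adjacent nodes. Make $m$ runs at $Q$. Then go along the edge to $Q'$ in $m$ runs, spaced so that the angle in $\varphi=e_Q\cos\vartheta+e_{Q'}\sin\vartheta$ increases by $\theta=\pi/(2m)$ each time. After each update, put $z=K\varphi$ and $u=K(-e_Q\sin\vartheta+e_{Q'}\cos\vartheta)$. Along the edge,

$$z_{i+1}=A_{i+1}(z_i\cos\theta+u_i\sin\theta),\qquad u_{i+1}=u_i\cos\theta-z_i\sin\theta,$$

where the gains $A_i$ are $\lambda$-contractions in one metric.

Suppose that initially $\|K\|_F\le1$, and let $\bar u=\max_i\|u_i\|$. Since $\|z_0\|\le C\lambda^m$, the first recursion gives $\|z_i\|\le C(1+\bar u)/m$. Summing the second gives $\|u_i-u_0\|\le C(1+\bar u)/m$. For large $m$, it follows that $\bar u\le2$. These $2m$ runs therefore realize

$$(K_Q,K_{Q'})\mapsto(-K_{Q'},0)$$

with error $C/m$.

*Rotation.* On a two-dimensional face of a cell, only four bilinear functions are nonzero. By Lemma 1, (6), and (7), we can erase one of the four columns and multiply the other three on the right by a prescribed element of $SO(3)$, with error $\varepsilon$. By scaling and the uniform bound on $\|A(p)^j\|$, the number of runs needed does not depend on $M$.

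Restrict to the subspace in Lemma 2 as before, and fix a small $t$ in (10). Consider the following program on $n\times(n+1)$ matrices, starting at $K_0=[X^{1/2}\ \ 0]$. For $i=1,\dots,J$, multiply on the right by a rotation to obtain

$$\bigl[(X_{i-1}-t^2x_ix_i^T)^{1/2}\ \ \ tx_i\bigr],$$

and then multiply the last column by $A(q_i)$. Finally, rotate to $\sqrt{1+t^2}\,K_0$. The rotations exist in $SO(n+1)$ because the Gram matrices agree and there are more columns than rows. Fix them and factor them into rotations of pairs of columns. The program now defines a linear map $L$, independent of $M$, with eigenvalue $\sqrt{1+t^2}$.

Store the $n+1$ columns at the nodes nearest to $n+1$ fixed distinct interior points, different from the $q_i$. Begin the period with $j$ runs at every other node. These runs act on separate columns, so the whole erasure has error $C\lambda^j$.

To multiply a stored column by $A(q_i)$, move it to the node nearest to $q_i$, make one run there, and move it back along the same route. To rotate two columns, move one next to the other, use a face containing both, and move it back. The sign acquired in transit is absorbed in the sign of the rotation angle. Since $d\ge2$, each route can bypass the other stored columns and use at most $CM$ edges. Also move each stored column by one edge and back. Every node is then visited, so (4) holds with $\delta=1$.

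The ideal period map is $L\oplus0$. Its factors have norm at most one, except for $J$ uniformly bounded multiplications. The errors of the actual factors sum to at most

$$C(\lambda^j+M/m+\varepsilon)+o(1),$$

where the last term accounts for replacing $q_i$ by a node. Take $m=C_1M$. By choosing the integers $j,C_1$ large, $\varepsilon$ small, and then $M_0$ large, we bring the actual period map within any prescribed distance of $L\oplus0$.

Take a small disk centered at $\sqrt{1+t^2}$, contained in $|z|>1+c$, whose boundary avoids the spectrum of $L$. The resolvent of $L\oplus0$ on this boundary is bounded independently of $M$. Every sufficiently small perturbation therefore has an eigenvalue in the disk. The period is at most $jN+CMm+C=O(N)$, because $M^2\le N$. □

*Remark 3:* The two parts of Theorem 2 concern the same iteration and the same network. Convergence in a simulation with independent random tasks is thus no evidence of convergence under (4).

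## VI. Application to Learning Control

We use one estimate of (1). If the range of $A(\cdot)$ contains $OA_0O^T$ for every signed permutation matrix $O$, then

$$r(A)\ge\|A_0\|. \tag{13}$$

Indeed, suppose that $\|SA(p)S^{-1}\|\le q$ for all $p$, and put $P=S^TS$. Then $A_0^T(O^TPO)A_0\preceq q^2O^TPO$ for every $O$. The average of $O^TPO$ over $O$ is a positive multiple of $I$, so $\|A_0\|\le q$.

### A. Marquardt's Scaling

Consider an affine plant with an exact model and a continuous $D(p)=\rho I+G^TG\succ0$. Replace the damping $\mu I$ by $\mu\Lambda(D)$, where $\mu>0$ and $\Lambda(D)\succ0$ depends continuously on $D$. Then

$$A=(I+\mu^{-1}\Lambda^{-1}D)^{-1}. \tag{14}$$

All eigenvalues lie in $(0,1)$, so A1) holds.

Call the rule *unit independent* if $\Lambda(S^TDS)=S^T\Lambda(D)S$ whenever $S$ is a permutation matrix times a nonsingular diagonal matrix. Such a rule is unaffected by the ordering and physical units of the inputs. Marquardt's rule $\Lambda=\operatorname{diag}D$ is an example.

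*Theorem 3:*

1. For Marquardt's rule, if every $D(p)$ has condition number at most $3+2\sqrt2$, then $r(A)<1$ for all $n$ and all $\mu>0$.
2. For every $\kappa>3+2\sqrt2$, there are an input dimension and a plant with all condition numbers at most $\kappa$ for which Marquardt's rule has $r(A)>1$ for all sufficiently large $\mu$. For $\kappa=8$, twelve inputs suffice.
3. Let $\Lambda$ be any unit independent rule that is not always a scalar multiple of $D$. For every $\mu>0$, there is a plant with $r(A)>1$.

In case 1), every PE sequence gives convergence. In cases 2) and 3), the divergence conclusions of Theorems 1 and 2 hold for their respective networks.

*Proof:* By the Kantorovich inequality, a positive definite matrix of condition number at most $\kappa$ turns a vector through an angle whose cosine is at least $2\sqrt\kappa/(1+\kappa)$. For $\kappa=3+2\sqrt2$, the angle is at most $\pi/4$. This applies to both $D$ and $(\operatorname{diag}D)^{-1}$, so $x^T\Lambda^{-1}Dx\ge0$. By (14), $\|A^{-1}x\|>\|x\|$ for $x\ne0$. Compactness proves 1).

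For 2) and 3), it suffices to find one matrix $D_0$ with $\|A(D_0)\|>1$. To see this, choose a smooth $D(p)$ that takes all the values $OD_0O^T$ and stays in their convex hull. Its condition number never exceeds that of $D_0$. Multiply $D$ by a constant so that $D\succ\rho I$; this does not change $A$. Take $G=(D-\rho I)^{1/2}$ and $Z=0$. The optimum is zero, hence exactly representable, and (13) gives $r(A)>1$.

For 2), let $n=2m$ and $\tau=(\kappa-1)/(\kappa+1)>1/\sqrt2$. Let $a$ and $b$ be the normalized indicator vectors of the first and last $m$ coordinates. Put

$$\Sigma=\operatorname{diag}(I_m,-I_m),\qquad D_0=I+\tau(\Sigma-aa^T+bb^T+ab^T+ba^T).$$

The matrix in parentheses exchanges $a$ and $b$ and agrees with $\Sigma$ on their orthogonal complement. Thus $D_0$ has eigenvalues $1\pm\tau$ and condition number $\kappa$. Its diagonal is $\Lambda=I+\tau'\Sigma$, where $\tau'=\tau(1-1/m)$.

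On the span of $a$ and $b$, the symmetric part of $D_0\Lambda$ is

$$\begin{bmatrix}1+\tau'&\tau\\ \tau&1-\tau'\end{bmatrix}.$$

Its determinant $1-\tau^2-\tau'^2$ is negative for large $m$. For $\kappa=8$ and $m=6$, it equals $-73/2916$. Hence $w^TD_0\Lambda w<0$ for some $w$, and $x=\Lambda w$ satisfies $x^T\Lambda^{-1}D_0x<0$. For all large $\mu$, (14) gives $\|A^{-1}x\|<\|x\|$, as required.

For 3), continuity lets us choose $D$ with no zero entries such that $\Lambda(D)$ is not a multiple of $D$. If $E=D^{-1}\Lambda$ were diagonal, symmetry of $DE$ would force all its diagonal entries to agree. So $A(D)$ is not diagonal. For positive diagonal $S$, we have $A(SDS)=S^{-1}A(D)S$, whose norm is unbounded as $S$ varies. Take $D_0=SDS$ with this norm greater than one. □

*Remark 4:* The model estimator of [8] does not remove this instability. For $n=2$, the construction in 3) needs at most four values of $D$. Under A2), with $\rho>0$, we can interpolate the corresponding values of $G$ by an expansion $\sum_jG_jh_j(p)$. The plant is then represented exactly. Start the estimator [8, (54)] at the true weights, with noise-free outputs. Its prediction error is zero for any self-excitation, so the model stays exact. The complete algorithm, with only $\mu I$ changed to $\mu\operatorname{diag}D$, diverges from arbitrarily small initial weight errors.

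### B. Inexact Gradient Model

Consider a square affine plant with $\rho=0$. Let the step $s=-\hat G(p)^{-1}Y$ use the measured output and a fixed nonsingular model $\hat G(p)$, with $G$ and $\hat G$ continuous. Then $A=I-\hat G^{-1}G$.

Suppose that $\|A(p)\|_\infty\le q<1$ in the maximum row-sum norm. Every single task then converges. Even the switched products $A(p_k)\cdots A(p_1)$ decay as $q^k$.

*Corollary 1:* If $q<1/\sqrt n$, the parametric update converges for every PE sequence. For each $q\in(1/\sqrt n,1)$, there are a plant and a model satisfying this bound for which the divergence conclusions of Theorems 1 and 2 hold for their respective networks.

*Proof:* The inequality $\|A\|\le\sqrt n\,\|A\|_\infty$ and Proposition 1 give the first statement. For the second, let $A_0$ have all entries of its first column equal to $q$ and all other entries zero. Then $\|A_0\|_\infty=q$ and $\|A_0\|=q\sqrt n$. Choose a smooth $A(p)$ that takes the values $OA_0O^T$ and stays in their convex hull. Put $\hat G=I$, $G=I-A$, and $Z=0$, and apply (13). □

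The factor $\sqrt n$ is the known worst-case conservatism of ellipsoidal norms [3], [5]. Corollary 1 shows that, for the parametric update, it is an actual loss of stability margin.

## VII. Conclusions

For nondegenerate networks with $N\ge n+3$, and for sufficiently fine multilinear splines, the parametric projection update can diverge exponentially exactly when $r(A)>1$. Slow parameter motion rearranges the weight error with arbitrarily small loss, so the gains of distant tasks interact even in a local network. The Euclidean damping in [8] meets the resulting common metric requirement. Marquardt's scaling and an inexact gradient model can violate it, at the sharp thresholds found in Section VI.

We have not treated a scalar parameter or networks with fewer than $n+3$ functions. At $r(A)=1$, we have excluded exponential growth but have not decided convergence. The period is bounded explicitly only for spline networks.

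## Appendix

*Proof of Lemma 1:* Write $u\wedge v=uv^T-vu^T$. Equation (5) is parallel transport in the bundle with fibers $V_p$ and connection $\nabla w=F\,dw$. This bundle is the pullback of the tangent bundle of the unit sphere. Its curvature operators at $p$ therefore span the same space as the matrices $u\wedge v$, with $u,v$ in the range $R_p$ of the differential of $\varphi$.

Changing the base point conjugates the transports along closed paths. It thus suffices to work in the interior of $\mathcal P$, at a point $p_0$ where a) or b) holds. Put $V=V_{p_0}$.

We use the Ambrose–Singer theorem [1], [10, Ch. II] in the following form. Over a simply connected base, the transports along closed paths form a connected Lie subgroup $\mathcal H\subset SO(V)$. Its Lie algebra $\mathfrak h$ is spanned by the curvature operators transported back to $p_0$ along all paths. In our case, $\mathfrak h$ is spanned by the matrices

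$$T^{-1}u\wedge T^{-1}v,\qquad u,v\in R_p, \tag{15}$$

where $T$ is a transport from $p_0$ to $p$.

*Step 1: The group is irreducible.* Let $E\subset V$ be invariant, and let $E_p$ be its transport along the segment from $p_0$ to $p$. By (15), $E_p$ is invariant under $u\wedge v$ for all $u,v\in R_p$.

Near $p_0$, we have $\dim R_p\ge2$, and either $R_p\perp E_p$ or $R_p\subset E_p$. Indeed, suppose that $e\in E_p$ has a nonzero projection $u$ on $R_p$. For each nonzero $v\in R_p$ orthogonal to $u$, applying $u\wedge v$ to $e$ gives $v\in E_p$. Applying it to $v$ then gives $u\in E_p$.

Replacing $E$ by its orthogonal complement if necessary, assume $R_{p_0}\perp E$. By continuity, $R_p\not\subset E_p$ in a ball around $p_0$, so $R_p\perp E_p$ there. By (5), every $w\in E$ stays constant along the segments in this ball. Hence $w^T\Phi$ vanishes on the ball, and $w=0$.

This step uses only analyticity, independence, and rank at least two. It therefore applies to the four bilinear functions, for which $\dim V=3$. A proper subalgebra of $\mathfrak{so}(3)$ has dimension at most one and has an invariant line. This proves the bilinear case.

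*Step 2: The algebra contains all rotations of some three-dimensional subspace.* Call a subspace *full* if $u\wedge v\in\mathfrak h$ for all its vectors $u,v$. If two full subspaces share a unit vector $w$, their sum is full. This follows from

$$[w\wedge y,\ w\wedge z]=-y\wedge z,\qquad y,z\perp w.$$

In case a), $R_{p_0}$ is full and has dimension at least three.

In case b), let $\mathrm{II}$ be the second fundamental form of the surface in the sphere at $p_0$, and let $\eta\ne0$ be its mean curvature vector. For an orthonormal basis $u,v$ of $R_{p_0}$, put $a=\mathrm{II}(u,u)$ and $b=\mathrm{II}(u,v)$. As the basis turns through an angle $\theta$, these normal vectors have the form

$$a=\eta+c_1\cos2\theta+c_2\sin2\theta,\qquad b=-c_1\sin2\theta+c_2\cos2\theta.$$

The mean of $\|a\|^2-\|b\|^2$ over $\theta$ is $\|\eta\|^2$. Fix a basis with $\|a\|>\|b\|$.

For $y,z\in V$ orthogonal to $u,v$, put $\Omega(y,z)=u\wedge y+v\wedge z$. Differentiate (15) for an orthonormal tangent frame along a path with $\dot\varphi(0)=u$. The tangential terms vanish, leaving

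$$a\wedge v+u\wedge b=\Omega(b,-a)\in\mathfrak h.$$

Direct computation gives

$$[u\wedge v,\ \Omega(b,-a)]=-\Omega(a,b),$$

$$[\Omega(a,b),\ \Omega(b,-a)]=(\|a\|^2+\|b\|^2)\,u\wedge v-2\,a\wedge b.$$

Thus $\Omega(a,b)$ and $a\wedge b$ belong to $\mathfrak h$. So does

$$[a\wedge b,\ \Omega(a,b)]+(a^Tb)\,\Omega(a,b)+\|b\|^2\,\Omega(b,-a)=u\wedge y,$$

where $y=2(a^Tb)a+(\|b\|^2-\|a\|^2)b$.

Since $a^Ty=(a^Tb)(\|a\|^2+\|b\|^2)$ and $\|a\|>\|b\|$, the vector $y$ vanishes only if $b=0$. In that case $\Omega(a,b)=u\wedge a$, and we take $y=a$ instead. The planes spanned by $u,v$ and by $u,y$ are full. Their sum is a full subspace of dimension three.

*Step 3: The whole space is full.* Let $E$ be a full subspace of greatest dimension, so that $\dim E\ge3$. Let $g=\exp(t\,u\wedge v)$, where $u\wedge v$ is any of the generators (15). The subspace $gE$ is full. Moreover, $g$ fixes a nonzero vector of $E$ orthogonal to $u$ and $v$. Hence $E+gE$ is full, and $gE=E$ by maximality.

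Thus $E$ is invariant under all generators of $\mathfrak h$, and therefore under $\mathcal H$. By Step 1, $E=V$. It follows that $\mathfrak h=\mathfrak{so}(V)$ and $\mathcal H=SO(V)$. □
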